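# The Computational Price of Interactive Learning via Regression Beyond Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive learning by regression does not need a well-specified model. It is enough that the best fit in the class ranks the decisions correctly, with gaps comparable to the true ones. We determine how much an efficient interactive learner can gain under this kind of hypothesis. Suppose the best fit keeps this property whenever the data are reweighted by factors within a ratio $R$ of one another. For any convex class, we give a reduction to offline regression that saves a factor $R$ in labels over passive learning, down to the realizable rate. For contextual bandits it has regret of order $\sqrt T+(T^2/R)^{1/3}$, which answers a question of Ganju, Aiyer, Sriraman and Sridharan. Assuming that noisy random XOR is hard, we prove that this dependence on $R$ is optimal among all polynomial-time algorithms, already for linear models with 1% relative error. In particular, under the passive hypothesis alone, no efficient active learner beats passive least squares by any polynomial factor, and no efficient bandit algorithm so beats explore-then-commit. Inefficient learners attain the realizable rates on the same instances.

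## 1 Introduction

We study active learning and contextual bandits with i.i.d. inputs and a misspecified model. In both problems the learner chooses which feedback to collect, in the hope of doing much better than it would by collecting feedback uniformly.

Reductions to regression are the main route to efficient algorithms for these problems [HY19, KAH+19, ZN22, SSSW23, FR20, SX22]. Their analyses assume *realizability*, meaning that the class contains the true conditional mean, or else they pay for the approximation error. Passive learning needs less. Ganju, Aiyer, Sriraman and Sridharan [GASS25] show that, for convex classes, the guarantees of [BJM06] persist whenever the best-in-class fit prefers the optimal decision by an amount controlled by the true gap. We call such a fit *faithful*.

An interactive learner changes the distribution of its data, and under misspecification this changes the fit. Hanneke and Yang [HY19] pointed out that their active learning analysis does not survive this effect. The authors of [GASS25] overcame it by assuming that the fit is faithful on *every* subset of the input space, and they asked whether a similar assumption suffices for contextual bandits. Their work also leaves a more basic question open. Is so strong an assumption needed, or could a better algorithm succeed under the hypothesis that suffices for passive learning?

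We answer both questions. Assume that the fit stays faithful under all reweightings with values in $[1/R,1]$. Then $R=1$ is the passive hypothesis, and $R=\infty$ corresponds to the active hypothesis of [GASS25]. Consider $d$-dimensional linear models with two decisions, target excess risk $\epsilon$, and Tsybakov exponent $\beta\le1$. We show that the optimal label complexity and regret of polynomial-time algorithms are

$$
d\,\epsilon^{-\frac{2}{\beta+1}}+\frac1R\,d\,\epsilon^{-\frac{\beta+2}{\beta+1}}
\qquad\text{and}\qquad
\sqrt{dT}+\Big(\frac{dT^2}{R}\Big)^{1/3},
\tag{1}
$$

up to an arbitrarily small power of $d$, when $1/\epsilon$, $T$ and $R$ are powers of $d$. For $\beta>1$ the same holds, except that the first term of our label upper bound has an extra factor of at most $d$. The upper bounds extend to every convex class and any number of decisions. The lower bounds assume the hardness of noisy random XOR, also known as sparse learning parity with noise.

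In each expression the first term is the realizable rate. At $R=1$ the second term is the rate of passive least squares or of explore-then-commit. So the passive hypothesis gives an efficient learner no polynomial advantage from interaction, and realizable rates require faithfulness under polynomially large changes of distribution. The obstruction is computational, since the second term disappears when running time is unlimited.

**Related Work:** The closest work is [GASS25]. Its faithfulness condition is our starting point, and our Algorithm 2 is a variant of its algorithm. It gives no bandit guarantee and no lower bound. The statistical theory of active learning is developed in [HY15, Han25], with algorithms that optimize the classification loss directly. Misspecified bandits have been studied with an additive penalty for the approximation error [FR20, FGMZ20, KHA21]. The authors of [LYW23] allow errors proportional to the gaps, with a ratio that shrinks polynomially in $d$. Our upper bounds allow constant approximation error at no cost.

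Our Algorithm 1 uses inverse gap weighting [AL99, FR20, SX22], its analogue for selective sampling [CGZ06], and rejection sampling [ZLA03]. As in [QZ26], the analysis proceeds one context at a time. The new ingredient is a lemma that controls a discounted sum of fits whose population targets differ from epoch to epoch.

On the side of hardness, Daniely [Dan16] combined random XOR with low-degree polynomial features to show that agnostic learning of halfspaces is hard, and Section 3 follows that approach. Related lower bounds for Massart noise appear in [CKMY20, DKMR22]. In those problems passive learning is already hard, whereas in ours least squares succeeds. Making a secret recoverable only from a large sample is an idea from computational sample complexity [DGR99, Ser00]. A cryptographic separation of exploration from prediction in multi-step reinforcement learning is given in [GMR24]. We know of no earlier result that determines the rates of efficient interactive learning under faithfulness.

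## 2 Preliminaries

**Learning Protocols:** Inputs $x\in\mathcal X$ are i.i.d., there are $K\ge2$ decisions, and decision $a$ has mean value $\mu(x)[a]\in[0,1]$. Fix a maximizer $a^*(x)$ of $\mu(x)$. For $v\in\mathbb R^K$, let $\mathsf{gap}(v,a)=\max_{a'}v[a']-v[a]$, and let $\mathsf{margin}(v)$ be the difference between the two largest entries of $v$.

*Active Learning:* Here $\mu(x)$ is the conditional distribution of the label. The learner sees $n$ inputs, queries $N$ labels, and outputs a classifier $h$. Its excess risk is $\mathcal E_{0\text{-}1}(h)=\mathbb E_x\,\mathsf{gap}(\mu(x),h(x))$. Our algorithms are stream-based, and our lower bounds also cover pool-based learners.

*Contextual Bandits:* In each of $n=T$ rounds the learner sees $x_t$, plays $a_t$, and observes a reward in $[0,1]$ with mean $\mu(x_t)[a_t]$. Rounds are i.i.d., and the regret is $\mathsf{Reg}=\mathbb E\sum_t\mathsf{gap}(\mu(x_t),a_t)$.

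**Regression under Reweighting:** Let $\mathcal F$ be a convex class of functions $\mathcal X\to[0,1]^K$. In classification they take values in the probability simplex. We use the squared loss, which is $\|f(x)-\mathbf e_y\|_2^2$ for a label $y$ and $(f(x)[a]-r)^2$ for a reward $r$.

An *$R$-bounded design* is a function $\omega:\mathcal X\times[K]\to[1/R,1]$, where $R\in[1,\infty]$. In classification it does not depend on its second argument. Write

$$
\|g\|_\omega^2=\mathbb E_x\sum_a\omega(x,a)\,g(x)[a]^2,\qquad f_\omega\in\arg\min_{f\in\mathcal F}\|f-\mu\|_\omega .
$$

Thus $f_\omega$ is the population least-squares fit to the reweighted data. We assume that minima are attained and that all selections are measurable.

**Definition 2.1 (Offline Regression Oracle).** Given $j\le n$ i.i.d. examples from any distribution, the oracle returns $\hat f\in\mathcal F$. With probability at least $1-n^{-2}$, the squared risk of $\hat f$ exceeds the best in $\mathcal F$ by at most $\mathsf{comp}/j$. We take $\mathsf{comp}\ge16\log n$.

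**Linear Instances:** A linear instance is a distribution of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|_1\le1$. We model $\bar y(x)=\mathbb E[y\mid x]$ by $\langle w,x\rangle$ with $\|w\|_\infty\le1$.

- As a classification problem, the label is $y$ and the class consists of the functions $\frac12(1+\langle w,x\rangle,\,1-\langle w,x\rangle)$. The margin is $|\bar y(x)|$.
- As a bandit problem, action 1 pays $(1+y)/2$ and action 2 pays $1/2$. The class consists of the functions $\frac12(1+\langle w,x\rangle,\,1)$.

In both cases constrained least squares is a polynomial-time oracle with $\mathsf{comp}=O(d\log n)$ [LBW98].

**Additional Notation and Definitions:** The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

**Definition 2.2 (Tsybakov Noise Condition).** The condition holds with exponent $\beta\ge0$ if $\mathbb P[\mathsf{margin}(\mu(x))<t]\le ct^\beta$ for a constant $c$ and all $t>0$.

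**Definition 2.3 (Disagreement Coefficient).** Let $\theta(t)\ge1$ be the least number with the following property. For every finite multiset $U\subseteq\mathcal X$, every $f_0\in\mathcal F$ and every $A>0$, at most $\theta(t)A/t^2$ points $x\in U$ admit an $f\in\mathcal F$ with
$$\|f(x)-f_0(x)\|_2>t\quad\text{and}\quad\sum_{x'\in U}\|f(x')-f_0(x')\|_2^2\le A.$$

This is the value function disagreement coefficient of [FRSX20], restricted to empirical distributions. For linear instances $\theta\le d$, because each such point has leverage greater than $t^2/A$ and the leverages sum to at most $d$.

## 3 Prelude: A Nearly Realizable Problem That Is Hard to Learn

This section builds a passive problem in which a linear model has small relative error at every point, yet the Bayes classifier cannot be learned efficiently. It is the black-box component of our lower bounds.

Let $s\in\{\pm1\}^V$ be a uniformly random secret. A *literal* is a pair $(i,\sigma)\in[V]\times\{\pm1\}$, and its value is $\sigma s_i$. A $k$-XOR sample consists of $k$ uniformly random literals on distinct variables and a bit $\xi\in\{\pm1\}$. In the *planted* case, $\xi$ is the product of the values of the literals, flipped with probability $1/4$. In the *null* case, $\xi$ is uniform and independent of the literals.

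**Assumption 1 (Noisy XOR).** There is $c_0>0$ such that, for infinitely many constants $k$, no randomized $\mathrm{poly}(V)$-time algorithm given $V^{c_0k}$ samples distinguishes the two cases with advantage $1/3$ for all large $V$.

Assumptions of this form go back to [Fei02, Ale03]; see [BBTV24] for a recent account. Known polynomial-time algorithms need about $V^{k/2}$ samples [AOW15], and there are matching lower bounds for statistical query and sum-of-squares algorithms [FPV15, KMOW17].

**Proposition 1.** *Suppose Assumption 1 holds, and let $\rho\in(0,1)$ and $C\ge1$. There are constants $b,\epsilon_0\in(0,1)$ and, for all large $V$, the following objects: a dimension $d_0$ with $V\le d_0\le\mathrm{poly}(V)$; an efficiently samplable random input $z$, with efficiently computable features $\phi(z)\in\mathbb R^{d_0}$ satisfying $\|\phi(z)\|_1\le1$; and, for each secret $s$, a vector $w_s\in\{\pm1\}^{d_0}$ and a function $\bar y_s$ with values in $[-1,1]$. They have two properties.*

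1. *For all $s$ and $z$, $\ b/2\le|\bar y_s(z)|\le3b$ and $|\langle w_s,\phi(z)\rangle-\bar y_s(z)|\le\rho b/4$.*
2. *Let $s$ be uniform. No $\mathrm{poly}(V)$-time algorithm, given $d_0^C$ examples $(z,y)$ with $y\in\{\pm1\}$ and $\mathbb E[y\mid z]=\bar y_s(z)$, predicts the sign of $\bar y_s$ on a fresh input with error probability at most $\epsilon_0$ for all large $V$.*

*Proof.* Put $D=\lceil8\sqrt{k/\rho}\rceil$. Choose $k$ as in Assumption 1, so large that $k\ge16/\rho$ and $c_0k>CD+1$. The input $z$ is a uniformly random tuple of $2k$ literals on distinct variables. Let $j=j_s(z)$ be the number of them whose value is $-1$.

*The conditional mean.* Let $h(j)$ be the expected product of the values of a uniformly random $k$ of the $2k$ literals. By symmetry we may instead fix the $k$ chosen positions and place the $j$ negative values at random. So $h(j)$ is the coefficient of $u^j$ in $(1-u)^k(1+u)^k=(1-u^2)^k$, divided by $\binom{2k}{j}$. Hence $h(0)=1$, $h(2k)=(-1)^k$, and $h$ vanishes at odd $j$. For $0<i<k$,
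$$|h(2i)|=\binom ki\Big/\binom{2k}{2i}\le\binom ki^{-1}\le\frac1k .$$
Define $\bar y_s(z)=b\,(1-2h(j))$, with $b$ chosen below. Then $b/2\le|\bar y_s|\le3b$. Moreover $\bar y_s=-b$ when $j=0$, which has probability $4^{-k}$.

*The features.* Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and let
$$\chi(j)=\mathsf T_D\Big(1+\frac{1-j}{2k}\Big)\Big/\mathsf T_D\Big(1+\frac1{2k}\Big).$$
We have $|\mathsf T_D|\le1$ on $[-1,1]$ and $\mathsf T_D(1+u)\ge1+D^2u$ for $u\ge0$. So $\chi(0)=1$, and $|\chi(j)|\le\rho/32$ for $1\le j\le2k$. The polynomial
$$P(j)=1-2\chi(j)-2(-1)^k\chi(2k-j)$$
therefore differs from $1-2h(j)$ by at most $\rho/8+2/k\le\rho/4$ on $\{0,\dots,2k\}$.

Since $j$ is affine in the literal values $\ell_1,\dots,\ell_{2k}$, we can write $P(j)=\sum_{|I|\le D}c_I\prod_{i\in I}\ell_i$. Set $b=1/(5+\sum_I|c_I|)$. Index the coordinates by the subsets of $[V]$ of size at most $D$, so that $V\le d_0\le(V+1)^D$. For each $I$, the coordinate of $\phi(z)$ indexed by the variables in positions $I$ is $bc_I$ times the product of their signs $\sigma$. All other coordinates are zero. The coordinate of $w_s$ indexed by a set is the product of the secret bits in that set. Then $\|\phi(z)\|_1\le1$ and $\langle w_s,\phi(z)\rangle=bP(j)$, which proves property 1.

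*Hardness.* Given an XOR sample, put its literals in a uniformly random $k$ of the $2k$ positions, and fill the other positions with random literals on new distinct variables. The resulting $z$ is uniform and independent of the chosen positions. Draw $y\in\{\pm1\}$ with mean $b(1-4\xi)\in[-1,1]$. In the planted case $\mathbb E[\xi\mid z]=h(j)/2$, so $\mathbb E[y\mid z]=\bar y_s(z)$. In the null case $y$ is independent of $z$ and has mean $b$.

Suppose some predictor violates property 2 with $\epsilon_0=4^{-k}/16$. Train it on $d_0^C$ such examples, draw one more example $(z,y)$, show it $z$, and record $X=y\,\mathbb 1\{\text{it predicts }-1\}$. In the null case $\mathbb EX\ge0$. In the planted case, Markov's inequality shows that for at least half of the secrets the error probability is at most $4^{-k}/8$. For these secrets,
$$\mathbb EX=\mathbb E\big[\bar y_s\mathbb 1\{\bar y_s<0\}\big]+\mathbb E\big[|\bar y_s|\,\mathbb 1\{\text{error}\}\big]\le-b4^{-k}+\tfrac38b4^{-k}\le-\tfrac12b4^{-k}.$$
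Average $V$ independent repetitions and compare the result with $-b4^{-k}/4$. By Hoeffding's inequality this test has advantage at least $1/2-o(1)$. It uses $V(d_0^C+1)\le V^{c_0k}$ samples for large $V$, contradicting Assumption 1. ∎

The order of quantifiers matters. The dimension is $V^{O(\sqrt k)}$, while the problem stays hard with $V^{\Omega(k)}$ examples. We can therefore choose $k$ after seeing the exponent in the learner's running time.

## 4 Active Learning and Contextual Bandits via Regression

**Faithfulness Assumption:** Let $\psi:[0,1]\to[0,1]$ be nondecreasing, with $\psi(0)=0$ and $\psi>0$ elsewhere. A function $g:\mathcal X\to\mathbb R^K$ is *$\psi$-faithful* if, for almost every $x$ and every $a$,
$$g(x)[a^*(x)]-g(x)[a]\ge\psi(\mathsf{gap}(\mu(x),a)).$$

**Assumption 2.** For every $R$-bounded design $\omega$ there is a $\psi$-faithful function $g_\omega$ with $\|f_\omega-g_\omega\|_\omega^2\le\alpha$.

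The main case is $\alpha=0$, in which the fit itself is faithful. When the Bayes label is unique, $R=1$ is then the passive assumption of [GASS25]. The case $R=\infty$ is their active assumption, with fractional weights allowed as well as subsets. We write $\Psi(\gamma)=\sup_{\Delta\in(\gamma,1]}\Delta/\psi(\Delta)$.

**The Algorithm:** One algorithm handles both protocols. It keeps a discounted sum of its past fits and collects feedback with probability inversely proportional to the gaps of that sum. It makes $O(\log n)$ oracle calls and maintains no version space.

> **Algorithm 1: Interactive Learning with Discounted Scores**
>
> **Parameters:** $R$ and $\lambda>0$. For bandits, also $q\in(0,\frac12]$ and $W=2+K/(qR)$. When $R=\infty$, take $q=0$ and $W=2$.
>
> Set $S_0=0$. For epochs $m=1,2,\dots,M$, of $2^m$ rounds each:
>
> 1. *Active learning.* On input $x$, query the label with probability
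> $$\omega_m(x)=\max\Big\{\frac1R,\ \frac{2}{2+\mathsf{margin}(S_{m-1}(x))}\Big\},$$
> and keep every queried example.
>
>    *Bandits.* On input $x$, let $\pi_m(a|x)=1/(\nu+\mathsf{gap}(S_{m-1}(x),a))$, where $\nu\in[1,K]$ makes these numbers sum to one. Let $\omega_m(x,a)=\max\{1/R,\pi_m(a|x)\}$. Play $a\sim\bar\pi_m=(1-q)\pi_m+q/K$, and keep the example with probability $\omega_m(x,a)/(W\bar\pi_m(a|x))$.
> 2. Call the oracle on the examples kept in this epoch, obtaining $\hat f_m$.
> 3. Set $S_m=S_{m-1}/16+\lambda\hat f_m$.
>
> In active learning, return $\hat h(x)=\arg\max_aS_M(x)[a]$.

In active learning we take $n=2^{M+1}-2$. In bandits the last epoch is cut off at round $T$. When the noise is very low, it pays to stop querying confidently classified inputs more abruptly. For that regime, Algorithm 2 in Appendix A.4 adds a minimum query probability of $1/R$ to the method of [GASS25].

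**Theorem 4.1 (Active learning).** *Let $\mathcal F$ be convex, let Assumption 2 hold, and let $\gamma\in(0,1)$. Write $\Delta_x=\mathsf{margin}(\mu(x))$. Algorithm 1 with $\lambda=16/\psi(\gamma)$ satisfies*
$$
\mathbb E\,\mathcal E_{0\text{-}1}(\hat h)\lesssim\frac{\Psi(\gamma)}{\psi(\gamma)}\Big(\frac{\mathsf{comp}}n+\alpha\Big)+\gamma\,\mathbb P[\Delta_x\le\gamma],
$$
$$
\mathbb EN\lesssim\frac nR+\frac{\mathsf{comp}\log n+n\alpha}{\psi(\gamma)^2}+n\,\mathbb E\min\Big\{1,\frac{\psi(\gamma)}{\psi(\Delta_x)}\Big\}.
$$
*Algorithm 2, which uses $2n$ inputs, satisfies the same risk bound with $\alpha\log n$ in place of $\alpha$. With $\theta=\theta(\psi(\gamma)/5)$, it also satisfies*
$$
\mathbb EN\lesssim\frac nR+\frac{\theta\,\mathsf{comp}\log n+n\alpha}{\psi(\gamma)^2}+n\,\mathbb P[\Delta_x\le\gamma].
$$

**Theorem 4.2 (Contextual bandits).** *Let $\mathcal F$ be convex and let Assumption 2 hold. For a choice of $\lambda$ and $q$ that does not depend on $\psi$, Algorithm 1 satisfies, for every $\gamma\in[0,1)$,*
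$$
\mathsf{Reg}\lesssim\gamma T+\Psi(\gamma)\bigg(\sqrt{KT\,\mathsf{comp}\log T}+\Big(\frac{K^2T^2\,\mathsf{comp}\log T}{R}\Big)^{1/3}+T\sqrt{K\alpha}\bigg).
$$

For linear $\psi$ these bounds take a simple form.

**Corollary 1.** *Let Assumption 2 hold with $\alpha=0$ and $\psi(\Delta)=c\Delta$ for a constant $c>0$. Then*
$$\mathsf{Reg}=\tilde O\Big(\sqrt{KT\,\mathsf{comp}}+(K^2T^2\,\mathsf{comp}/R)^{1/3}\Big).$$
*Under Tsybakov's condition, expected excess risk $\epsilon$ is attained with $n=O(\mathsf{comp}\;\epsilon^{-\frac{\beta+2}{\beta+1}})$ inputs and*
$$
\mathbb EN=\tilde O\Big(\frac nR+\mathsf{comp}\cdot\min\big\{\epsilon^{-\frac2{\beta+1}}+\epsilon^{-1},\ \theta\,\epsilon^{-\frac2{\beta+1}}\big\}\Big).
$$

At $R=\infty$ the regret matches, up to logarithms, the guarantee of [SX22] under realizability. This answers the bandit question of [GASS25].

**The Lower Bound:** We prove the converse under a much stronger hypothesis. For a linear instance, let $w_\omega$ be the parameter of $f_\omega$. Call the instance *$(R,\rho)$-accurate* if
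$$|\langle w_\omega,x\rangle-\bar y(x)|\le\rho\,|\bar y(x)|$$
for every $R$-bounded design and every $x$ in the support. This implies Assumption 2 with $\alpha=0$ and $\psi(\Delta)=(1-\rho)\Delta$.

A learner is *efficient* if it runs in time polynomial in $d$, including the time to evaluate its output. It may be randomized and improper, and it need not use regression.

**Theorem 4.3.** *Suppose Assumption 1 holds. Fix $\rho,\zeta\in(0,1)$, $\beta\ge0$, $u>0$ and $r\ge0$, and let $R=d^r$. No efficient learner achieves any one of the following guarantees for all large $d$.*

1. *(Tsybakov noise.) Let $\epsilon=d^{-u}$. On every $(R,\rho)$-accurate linear instance with $\mathbb P[|\bar y(x)|<t]\le(2t)^\beta$ for all $t>0$, the expected excess risk is at most $\epsilon$ and*
$$\mathbb EN\le d^{-\zeta}\Big(d\,\epsilon^{-\frac2{\beta+1}}+d\,\epsilon^{-\frac{\beta+2}{\beta+1}}/R\Big).$$
2. *(Massart noise.) Let $\epsilon=d^{-u}$ and $r<u$. On every $(R,\rho)$-accurate linear instance with $|\bar y(x)|\ge1/\log d$ almost surely, the expected excess risk is at most $\epsilon$ and $\mathbb EN\le d^{1-\zeta}/(\epsilon R)$.*
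3. *(Bandits.) Let $T=\lceil d^u\rceil$ and $u>1$. On every $(R,\rho)$-accurate linear instance,*
$$\mathsf{Reg}\le d^{-\zeta}\big(\sqrt{dT}+(dT^2/R)^{1/3}\big).$$

Since $\epsilon^{-1}\le\epsilon^{-2/(\beta+1)}$ for $\beta\le1$, Corollary 1 and Theorem 4.3 together give (1). The label bounds also match for every $\beta$ when $R\le\epsilon^{-1/(\beta+1)}$, and in particular when $R=1$. In the remaining regime they differ by a factor of at most $\theta\le d$ in the first term.

Part 2 shows that the exponential savings of active learning are lost as well. Under that margin, Theorem 4.1 gives $\tilde O(d^2)$ labels at $R=\infty$. At $R=1$ an efficient learner needs nearly $d/\epsilon$.

**Our Bounds vs. Prior Methods:** Table 1 collects the rates. Its last row follows from known results, because a faithful linear fit makes the optimal decision rule a halfspace.

| Source | Assumption | Label complexity | Regret |
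|---|---|---|---|
| [ZN22], [SX22] | realizability | $d\,\theta\,\epsilon^{-\frac2{\beta+1}}$ | $\sqrt{dT}$ |
| [GASS25] | faithful on all subsets | $d\,\theta^{\frac\beta{\beta+2}}\epsilon^{-\frac2{\beta+1}}$ | left open |
| This paper | $R=\infty$ | $d\,\epsilon^{-\frac2{\beta+1}}$ | $\sqrt{dT}$ |
| This paper | any $R$ | $d\,\epsilon^{-\frac2{\beta+1}}+d\,\epsilon^{-\frac{\beta+2}{\beta+1}}/R$ | $\sqrt{dT}+(dT^2/R)^{1/3}$ |
| This paper | $R=1$ | $d\,\epsilon^{-\frac{\beta+2}{\beta+1}}$ | $(dT^2)^{1/3}$ |
| [HY15], [BLL+11] | $R=1$, unlimited time | $d\,\epsilon^{-\frac2{\beta+1}}$ | $\sqrt{dT}$ |

*Table 1: Upper bounds for linear instances with $0<\beta\le1$ and linear $\psi$, omitting logarithms. Theorem 4.3 matches the three rows from this paper.*

**Our Assumption vs. Realizability:** Theorem 4.3 allows any $\rho>0$, and the corresponding slope $1-\rho$ of $\psi$ cannot be raised to one. Take binary classification with $\alpha=0$ and $\psi(\Delta)=\Delta$, and suppose $\mathcal F$ contains the constant function $f_0=(\frac12,\frac12)$. For $\omega\equiv1$, convexity gives
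$$\|\mu-f_0\|_\omega^2\ge\|f_\omega-f_0\|_\omega^2+\|\mu-f_\omega\|_\omega^2.$$
Faithfulness gives $\|f_\omega-f_0\|_\omega\ge\|\mu-f_0\|_\omega$. Hence $f_\omega=\mu$, and the problem is realizable.

At the other extreme, Assumption 2 always holds with $R=\infty$, $\psi(\Delta)=\Delta$, $g_\omega=\mu$ and $\alpha=\min_{f\in\mathcal F}\mathbb E\|f(x)-\mu(x)\|_2^2$. Theorem 4.1 therefore also gives guarantees for arbitrary misspecification in terms of the approximation error, which the active learner need not know.

**The Hurdle of Non-Realizability:** The usual analysis of inverse gap weighting compares every fit with one fixed target. Here the targets $g_{\omega_m}$ agree only on which decision is best. One epoch may greatly exaggerate the gap of a decision, so that it is rarely sampled in the next epoch, whose target may give it a small gap. The next fit is then inaccurate exactly where accuracy is needed.

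Summing the fits repairs this. A gap that suppressed the sampling of a decision stays in the score, where it absorbs the estimation error that it caused. Lemma 2 makes this precise.

**Why Interaction Cannot Help More:** The hard instances have two parts. The *core* is a scaled copy of Proposition 1. It contains every difficult decision, and its labels cannot be decoded efficiently. The *anchors* are inputs whose correct decision is obvious, and whose labels carry a faint linear signal about the secret.

We make this signal just strong enough to determine the least-squares fit under every $R$-bounded design. An unbounded learner ignores the anchors. An efficient learner has to buy their labels, although it already knows how to classify them.

## 5 Discussion

For efficient learners, the guaranteed benefit of interaction is governed by how much distribution shift the regression fit tolerates. Realizable rates are available once $R$ reaches $\epsilon^{-\beta/(\beta+1)}$ in active learning and $\sqrt{T/d}$ in bandits. Under Assumption 1 they are unavailable at any polynomially smaller $R$. In this sense, the strengthening of the passive hypothesis in [GASS25] is necessary. We close with two directions.

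**Remaining Parameters:** Our lower bounds use two decisions, and we do not claim that the dependence on $K$ is optimal. For $\beta>1$ and large $R$, a factor of up to $d$ remains between the label bounds. Our algorithms take $R$ as an input, and the bandit algorithm also uses $\alpha$.

**Structured Inputs:** The hard instances use a specially constructed input distribution. It would be useful to know which natural conditions on that distribution allow efficient learners to beat (1).

## References

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[AL99] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[Ale03] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[AOW15] S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. *FOCS*, 2015.

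[BBTV24] K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

[BJM06] P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

[BLL+11] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.

[CGZ06] N. Cesa-Bianchi, C. Gentile, L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 2006.

[CKMY20] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.

[Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[DGR99] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.

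[DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

[Fei02] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

[FGMZ20] D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

[FPV15] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.

[FR20] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[FRSX20] D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. arXiv:2010.03104.

[GASS25] A. Ganju, S. Aiyer, V. Sriraman, K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316.

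[GMR24] N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.

[Han25] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

[HY15] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[HY19] S. Hanneke, L. Yang. Surrogate losses in passive and active learning. *Electron. J. Statist.*, 2019.

[KAH+19] A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, J. Langford. Active learning for cost-sensitive classification. *JMLR*, 2019.

[KHA21] S. K. Krishnamurthy, V. Hadad, S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. *ICML*, 2021.

[KMOW17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[LBW98] W. S. Lee, P. Bartlett, R. Williamson. The importance of convexity in learning with squared loss. *IEEE Trans. Inf. Theory*, 1998.

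[LYW23] C. Liu, M. Yin, Y.-X. Wang. No-regret linear bandits beyond realizability. *UAI*, 2023.

[QZ26] H. Qin, C. Zhang. Taming the monster every context: complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.

[Ser00] R. Servedio. Computational sample complexity and attribute-efficient learning. *JCSS*, 2000.

[SSSW23] A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.

[SX22] D. Simchi-Levi, Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 2022.

[ZLA03] B. Zadrozny, J. Langford, N. Abe. Cost-sensitive learning by cost-proportionate example weighting. *ICDM*, 2003.

[ZN22] Y. Zhu, R. Nowak. Efficient active learning with abstention. *NeurIPS*, 2022.

## A Proofs of the Upper Bounds

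### A.1 Supporting Lemmas

Set $W=1$ in active learning. In bandits $\omega_m\le\pi_m+1/R\le W\bar\pi_m$, so the probability of keeping an example is at most one. In both protocols $\omega_m$ is an $R$-bounded design. Given the input $x$, an example at $x$ (with action $a$, in bandits) is collected and kept with probability $\omega_m/W$. Write $g_m=g_{\omega_m}$.

**Lemma 1.** *Conditionally on the earlier epochs, $\|\hat f_m-f_{\omega_m}\|^2_{\omega_m}\le2W\mathsf{comp}/2^m$ with probability at least $1-2n^{-2}$. Moreover,*
$$\mathbb E\|\hat f_m-g_m\|_{\omega_m}^2\le6W\mathsf{comp}/2^m+2\alpha .$$

*Proof.* Write $\omega=\omega_m$, and let $\kappa$ be the probability that a round yields a kept example. The number of kept examples is binomial with mean $2^m\kappa$. Given this number, they are i.i.d. from the distribution reweighted by $\omega$, whose normalizing constant is $W\kappa$. By convexity, the excess squared risk of $f\in\mathcal F$ under that distribution is
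$$\frac{\|f-\mu\|_\omega^2-\|f_\omega-\mu\|_\omega^2}{W\kappa}\ge\frac{\|f-f_\omega\|_\omega^2}{W\kappa}.$$

We always have $\|\hat f_m-f_\omega\|_\omega^2\le2W\kappa$, which proves the first claim if $2^m\kappa\le\mathsf{comp}$. Otherwise, by the Chernoff bound, at least $2^m\kappa/2$ examples are kept except with probability $e^{-\mathsf{comp}/8}\le n^{-2}$. The first claim then follows from Definition 2.1.

The failure event contributes at most $4W/n^2$ to the expectation, so $\mathbb E\|\hat f_m-f_\omega\|_\omega^2\le3W\mathsf{comp}/2^m$. The second claim follows from Assumption 2 and the triangle inequality. ∎

Let $K_0=2$ in active learning and $K_0=2K$ in bandits. For $a\ne a'$, the designs of Algorithm 1 satisfy
$$
\frac1{\omega_m(x,a)}+\frac1{\omega_m(x,a')}\le K_0+\mathsf{gap}(S_{m-1}(x),a)+\mathsf{gap}(S_{m-1}(x),a').\tag{2}
$$
In bandits this holds because $\nu\le K$. In active learning it holds because one of the two gaps is at least the margin. Define
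$$
E_j(x)=\lambda^2\sum_a\omega_j(x,a)\big(\hat f_j(x)[a]-g_j(x)[a]\big)^2,\qquad Y_m(x)=\sum_{j=1}^m4^{j-m}E_j(x).
$$
Averaging over the run and a fresh input, Lemma 1 gives
$$
\mathbb EY_m\le\lambda^2\big(12W\mathsf{comp}/2^m+3\alpha\big).\tag{3}
$$

**Lemma 2 (Moving targets).** *For almost every $x$, every $m\ge1$ and every $a$,*
$$
S_m(x)[a^*(x)]-S_m(x)[a]\ \ge\ \tfrac\lambda2\,\psi(\mathsf{gap}(\mu(x),a))-K_0-90\,Y_m(x).
$$

*Proof.* Fix $x$ and omit it from the notation. Let
$$
G_m(a)=S_m[a^*]-S_m[a],\qquad H_m(a)=\lambda\sum_{j=1}^m16^{j-m}\big(g_j[a^*]-g_j[a]\big),\qquad Z_m=K_0+90Y_m .
$$
By faithfulness, every term of $H_m(a)$ is nonnegative and $H_m(a)\ge\lambda\psi(\mathsf{gap}(\mu,a))$ for $m\ge1$. It therefore suffices to show that
$$
|G_m(a)-H_m(a)|\le\Lambda_m(a):=\tfrac12H_m(a)+Z_m\qquad\text{for all }a.\tag{4}
$$

We use induction on $m$. The cases $m=0$ and $a=a^*$ are trivial. Let $a\neq a^*$ and $1\le j\le m$. Applying (4) at epoch $j-1$ gives
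$$\mathsf{gap}(S_{j-1},a^*)=\max_{a'}\big(-G_{j-1}(a')\big)\le Z_{j-1},$$
$$\mathsf{gap}(S_{j-1},a)=\mathsf{gap}(S_{j-1},a^*)+G_{j-1}(a)\le\tfrac32H_{j-1}(a)+2Z_{j-1}.$$
Since $K_0\le Z_{j-1}$, inequality (2) yields
$$
\frac1{\omega_j(a^*)}+\frac1{\omega_j(a)}\le4\Lambda_{j-1}(a)\le64\cdot16^{m-j}\Lambda_m(a).
$$
The last step uses $H_i\ge H_{i-1}/16$ and $Z_i\ge Z_{i-1}/16$, which hold because all summands are nonnegative.

Put $e_j=\hat f_j-g_j$. By Cauchy–Schwarz,
$$\lambda\,|e_j[a^*]-e_j[a]|\le8\cdot4^{m-j}\sqrt{E_j\Lambda_m(a)}.$$
Sum over $j$ with weights $16^{j-m}$, and apply Cauchy–Schwarz again:
$$
|G_m(a)-H_m(a)|\le8\sqrt{\Lambda_m(a)}\sum_{j=1}^m4^{j-m}\sqrt{E_j}\le\sqrt{\tfrac{256}3\,Y_m\,\Lambda_m(a)}\le\Lambda_m(a).
$$
The final inequality holds because $\frac{256}3Y_m\le Z_m\le\Lambda_m(a)$. ∎

### A.2 Proof of Theorem 4.1 for Algorithm 1

*Excess risk.* Let $\Delta=\mathsf{gap}(\mu(x),\hat h(x))$. If $0<\Delta\le\gamma$, then $\Delta_x\le\gamma$, so such inputs contribute at most $\gamma\,\mathbb P[\Delta_x\le\gamma]$.

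If $\Delta>\gamma$, then $K_0=2\le\lambda\psi(\Delta)/8$. Since $\hat h(x)$ maximizes $S_M(x)$, Lemma 2 gives $90Y_M(x)\ge\frac38\lambda\psi(\Delta)$. Hence
$$\Delta\le\Psi(\gamma)\psi(\Delta)\le240\,\Psi(\gamma)\,Y_M(x)/\lambda.$$
The risk bound follows from (3) and $2^M\ge n/2$.

*Labels.* Suppose $\Delta_x>\gamma$ and $90Y_m(x)\le2$. By Lemma 2, the score of $a^*(x)$ exceeds every other score by at least $\lambda\psi(\Delta_x)/2-4\ge\lambda\psi(\Delta_x)/4$. Then $\omega_{m+1}(x)\le1/R+\psi(\gamma)/\psi(\Delta_x)$. By Markov's inequality,
$$
\mathbb E\,\omega_{m+1}(x)\le\frac1R+\mathbb E\min\Big\{1,\frac{\psi(\gamma)}{\psi(\Delta_x)}\Big\}+45\,\mathbb EY_m .
$$
Multiply by $2^{m+1}$, apply (3), and sum over $m$. The first epoch adds two labels. ∎

### A.3 Proof of Theorem 4.2

The definition of $\pi_{m+1}$ gives $\sum_a\pi_{m+1}(a|x)\,\mathsf{gap}(S_m(x),a)=K-\nu\le K$. The left side of Lemma 2 is at most $\mathsf{gap}(S_m(x),a)$. Averaging that lemma over $a\sim\pi_{m+1}$, we obtain
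$$
\sum_a\pi_{m+1}(a|x)\,\psi(\mathsf{gap}(\mu(x),a))\le\frac{6K+180\,Y_m(x)}{\lambda}.
$$
Every $\Delta\in[0,1]$ satisfies $\Delta\le\gamma+\Psi(\gamma)\psi(\Delta)$. The first epoch costs at most 2, and uniform exploration costs at most $qT$. Summing over rounds and using (3),
$$
\mathsf{Reg}\lesssim1+qT+\gamma T+\Psi(\gamma)\Big(\frac{KT}\lambda+\lambda\big(W\mathsf{comp}\log T+\alpha T\big)\Big).
$$
Choose
$$\lambda=\sqrt{\frac{KT}{W\mathsf{comp}\log T+\alpha T}},\qquad q=\min\Big\{\frac12,\Big(\frac{K^2\,\mathsf{comp}\log T}{RT}\Big)^{1/3}\Big\}.$$
Note that $\Psi(\gamma)\ge1$. If $q=1/2$, the claimed bound is at least $T/2$ and there is nothing to prove. Otherwise $W=2+K/(qR)$ gives
$$KT\,W\mathsf{comp}\log T=2KT\,\mathsf{comp}\log T+q^2T^2,$$
and the theorem follows. ∎

### A.4 Proof of Theorem 4.1 for Algorithm 2

> **Algorithm 2: Active Learning in Epochs with a Query Floor**
>
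> Set $Q_1=\mathcal X$. For $m=1,\dots,M$:
>
> 1. For $2^m$ rounds, query with probability $\omega_m(x)=\max\{1/R,\mathbb 1\{x\in Q_m\}\}$. Call the oracle on these examples, obtaining $\hat f_m$.
> 2. Draw a multiset $U_m$ of $2^m$ fresh unlabeled inputs. Let
> $$\mathcal F_m=\Big\{f\in\mathcal F:\sum_{x\in U_m\cap Q_m}\|f(x)-\hat f_m(x)\|_2^2\le4\,\mathsf{comp}\Big\},\qquad \mathsf{wid}_m(x)=\sup_{f\in\mathcal F_m}\|f(x)-\hat f_m(x)\|_2 .$$
> 3. Set $Q_{m+1}=\{x\in Q_m:\mathsf{margin}(\hat f_m(x))\le2\,\mathsf{wid}_m(x)\}$.
>
> Return $\hat h(x)=\arg\max_a\hat f_m(x)[a]$, where $m\le M$ is the last epoch with $x\in Q_m$.

Lemma 1 applies to this algorithm with $W=1$.

*Excess risk.* On the event of Lemma 1, the sum defining $\mathcal F_m$, evaluated at $f_{\omega_m}$, has independent terms in $[0,2]$ and mean at most $2\,\mathsf{comp}$. By the Chernoff bound and a union bound, $f_{\omega_m}\in\mathcal F_m$ for all $m$ except with probability $O(M/n^2)$. In that case $\hat h(x)$ maximizes $f_{\omega_m}(x)$ on $Q_m\setminus Q_{m+1}$.

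If $a$ maximizes $f(x)$ and $g$ is faithful, then $\psi(\mathsf{gap}(\mu(x),a))\le\sqrt2\,\|f(x)-g(x)\|_2$. As in the passive analysis of [GASS25], this gives
$$
\mathsf{gap}(\mu(x),a)\le\gamma\,\mathbb 1\{\Delta_x\le\gamma\}+\frac{2\Psi(\gamma)}{\psi(\gamma)}\|f(x)-g(x)\|_2^2 .
$$
Apply this to $(f_{\omega_m},g_m)$ on $Q_m\setminus Q_{m+1}$ for $m<M$, and to $(\hat f_M,g_M)$ on $Q_M$. Since $\omega_m=1$ on $Q_m$, the squared errors have total expectation $O(M\alpha+\mathsf{comp}/n)$. This proves the risk bound.

*Labels.* Let $t=\psi(\gamma)/5$. If $\Delta_x>\gamma$ and $\|\hat f_m(x)-g_m(x)\|_2\le t$, then $\mathsf{margin}(\hat f_m(x))\ge3t$. So every $x\in Q_{m+1}$ lies in $Q_m$ and satisfies one of
$$\Delta_x\le\gamma,\qquad\|\hat f_m(x)-g_m(x)\|_2>t,\qquad\mathsf{wid}_m(x)>t.$$
By Lemma 1 and Markov's inequality, the second case has probability at most $(6\,\mathsf{comp}/2^m+2\alpha)/t^2$.

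For the third case, condition on $Q_m$ and $\hat f_m$. The input $x$ then has the property in Definition 2.3, with $U=(U_m\cup\{x\})\cap Q_m$, $f_0=\hat f_m$ and $A=4\,\mathsf{comp}+2$. The $2^m+1$ inputs are exchangeable, so this case has probability at most $\theta A/(t^22^m)$. Summing $2^m(1/R+\mathbb P[x\in Q_m])$ over $m$ proves the label bound. ∎

For linear instances, $\mathsf{wid}_m(x)$ is found by optimizing a linear function over a box with one convex quadratic constraint. The proof is unchanged if the width is overestimated by at most $t/4$. So Algorithm 2 also runs in polynomial time.

## B Instantiating for Tsybakov's Noise Condition

We prove Corollary 1. For $\psi(\Delta)=c\Delta$ we have $\Psi\equiv1/c$, and the regret bound is Theorem 4.2 with $\gamma=0$.

In Theorem 4.1, take $\gamma$ to be a small multiple of $\epsilon^{1/(\beta+1)}$ and $n$ a large multiple of $\mathsf{comp}/(\gamma\epsilon)$. The expected excess risk is then at most $\epsilon$. Both $\mathsf{comp}/\gamma^2$ and $n\gamma^\beta$ are $O(\mathsf{comp}\,\epsilon^{-2/(\beta+1)})$, which gives the bound for Algorithm 2. For Algorithm 1, we also use $n\gamma=O(\mathsf{comp}/\epsilon)$ and
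$$
\mathbb E\min\{1,\gamma/\Delta_x\}\le\gamma+\int_\gamma^1\mathbb P[\Delta_x<\gamma/v]\,dv=\tilde O(\gamma+\gamma^\beta).\qquad∎
$$

## C Proof of the Lower Bound (Theorem 4.3)

Suppose a learner running in time $d^C$ achieves one of the three guarantees. Fix an integer $L>2/\zeta$, sufficiently large in terms of $u$, $r$ and $\beta$. Apply Proposition 1 with $\rho$ and the exponent $2CL$. Set
$$d=(d_0+1)^L,\qquad B=d/(d_0+1).$$
Then $d^C\le d_0^{2CL}$, $\ d_0\le d^{1/L}$, and $d_0/B\le d^{2/L-1}$. All limits are taken as $V\to\infty$. Constants in this appendix may depend on everything except $V$.

### C.1 The Instances

Let $\gamma\in(0,1]$ and $p\in(0,\frac12]$ be parameters, and define $\tau>0$ by
$$\tau^2=2Rd_0\,p\gamma^2 .$$
In each application we will check that $\tau\le1/4$. Rounding the parameters to $O(\log d)$ bits affects only constants.

Split the $d$ coordinates into $B$ blocks of size $d_0+1$, and give each block an independent uniform secret. To draw an example, first choose a block uniformly. The input is zero outside this block. If the block has secret $s$, put $w^\circ=(-1,w_s)$ and proceed as follows.

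- With probability $p$, draw a *core* input $x=(0,\gamma\phi(z))$, with $\bar y(x)=\gamma\,\bar y_s(z)$.
- With probability $1-p$, draw an *anchor* $x=(\frac34,\pm\tau\mathbf e_i)$, with a uniform sign and a uniform $i\in[d_0]$. Set $\bar y(x)=\langle w^\circ,x\rangle$, which lies in $[-1,-\frac12]$.

We have $\|x\|_1\le1$, and the law of $x$ does not depend on the secrets. If several values of $z$ share the same features, $\bar y(x)$ denotes their average. By property 1 of Proposition 1 they all have the same sign, and the average obeys the same bounds.

**Lemma 3.** *For every choice of secrets, the instance is $(R,\rho)$-accurate.*

*Proof.* In both protocols, $w_\omega$ minimizes $\mathbb E[\omega(x)(\langle w,x\rangle-\bar y(x))^2]$ over the box $\|w\|_\infty\le1$, where $\omega(x)=\omega(x,1)$. This problem separates across blocks, so condition on one block and let $\delta=w_\omega-w^\circ$ there. Since $w^\circ$ lies in the box, first-order optimality gives
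$$
\mathbb E\big[\omega(x)\langle\delta,x\rangle^2\big]\le\mathbb E\big[\omega(x)\langle\delta,x\rangle\big(\bar y(x)-\langle w^\circ,x\rangle\big)\big].
$$
The anchors have second moment matrix $\mathrm{diag}(9/16,\tau^2/d_0,\dots,\tau^2/d_0)$. So the left side is at least
$$\frac{1-p}{R}\cdot\frac{\tau^2}{d_0}\|\delta\|_2^2\ge p\gamma^2\|\delta\|_2^2.$$
Only the core contributes to the right side, which is at most $p\cdot\gamma\|\delta\|_2\cdot\gamma\rho b/4$. Hence $\|\delta\|_2\le\rho b/4$.

On the core, the error of $w_\omega$ is therefore at most $\gamma\rho b/2\le\rho|\bar y(x)|$. On an anchor it is at most $\rho b/4\le\rho|\bar y(x)|$. ∎

### C.2 Efficient Learners Must Label Anchors

Consider a procedure that runs in time $d^C$, draws inputs, adaptively observes some of their labels, and then predicts the sign of $\bar y$ at a fresh core input. Let $\mathsf{err}$ be its error probability and $N_{\rm anc}$ the expected number of anchor labels it observes. Both are averaged over the secrets.

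**Lemma 4.** *It is impossible that $\mathsf{err}\le\epsilon_0/2$ for all large $V$ while $\tau^2N_{\rm anc}/B\to0$.*

*Proof.* We build a predictor for Proposition 1. It receives examples $(z,y)$ for an unknown uniform secret. It assigns that secret to a uniformly random block $J$, draws the other secrets itself, and simulates the procedure for at most $d^C$ steps.

- Blocks other than $J$ are simulated exactly.
- For each core input of block $J$, it uses a new example $(z,y)$. The label is $y$ with probability $\gamma$ and is uniform otherwise. This is also exact.
- Anchors of block $J$ receive labels with mean $-3/4$, in place of the true mean $-3/4\pm\tau$.

Finally, it places its own test input in the core of block $J$ and returns the procedure's prediction.

Compare this with the true experiment, in which the anchors of block $J$ have their correct means. For one anchor label, the KL divergence from the true law to the simulated law is at most the $\chi^2$ divergence, which is $\tau^2/(1-9/16)\le3\tau^2$. By the chain rule, the divergence between the joint laws of the secrets, $J$ and the transcript is at most $3\tau^2$ times the expected number of anchor labels observed in block $J$ in the true experiment.

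In the true experiment, $J$ is independent of everything before the test input. So this expectation is $N_{\rm anc}/B$, and the error probability is $\mathsf{err}$. By Pinsker's inequality, our predictor errs with probability at most
$$\mathsf{err}+\sqrt{3\tau^2N_{\rm anc}/(2B)}.$$
Under the stated conditions this is at most $\epsilon_0$ for large $V$. The predictor runs in time $\mathrm{poly}(V)$ and uses at most $d_0^{2CL}$ examples, which contradicts Proposition 1. ∎

### C.3 Choice of Parameters

We first treat the regimes in which the term involving $R$ dominates.

*Part 1, when $R\le\epsilon^{-\beta/(\beta+1)}$.* Define $\gamma$ and $p$ by
$$(b\gamma)^{\beta+1}=8\epsilon/\epsilon_0,\qquad p=(b\gamma)^\beta/2.$$
The margin is at least $b\gamma/2$ on the core and at least $1/2$ on the anchors. Hence $\mathbb P[|\bar y(x)|<t]\le(2t)^\beta$ for all $t>0$. Also $p\gamma^2=O(\epsilon^{(\beta+2)/(\beta+1)})$. So $\tau^2=O(d^{1/L}\epsilon^{2/(\beta+1)})$, which tends to zero for large $L$.

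The expected excess risk is at least $p\cdot(b\gamma/2)\cdot\mathsf{err}=2\epsilon\,\mathsf{err}/\epsilon_0$. The guarantee therefore forces $\mathsf{err}\le\epsilon_0/2$. It also gives $N_{\rm anc}\le2d^{1-\zeta}\epsilon^{-(\beta+2)/(\beta+1)}/R$, so
$$
\tau^2N_{\rm anc}/B=O(d_0\,d^{1-\zeta}/B)=O(d^{2/L-\zeta})\to0.\tag{5}
$$
This contradicts Lemma 4.

*Part 2.* Take $\gamma=1$ and $p=4\epsilon/(b\epsilon_0)$. The margin is at least $b/2$, which exceeds $1/\log d$ for large $d$. We have $\tau^2=O(d^{1/L+r-u})\to0$ for large $L$. As before, the guarantee forces $\mathsf{err}\le\epsilon_0/2$ and (5), a contradiction.

*Part 3, when $R\le\sqrt{T/d}$.* Take $p=1/2$ and $\gamma=(d/(RT))^{1/3}$. Then $\gamma T=(dT^2/R)^{1/3}$, so the guarantee gives $\mathsf{Reg}\le2d^{-\zeta}\gamma T$. Also $\tau^2=Rd_0\gamma^2\le d^{1/L}\sqrt{d/T}\to0$ for large $L$.

Run the bandit algorithm up to a uniformly random round, and present the fresh core input in that round. Predict $+1$ if it plays action 1, and $-1$ otherwise. A wrong action on the core costs at least $b\gamma/4$, and half of all inputs lie in the core. Hence
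$$\mathsf{err}\le8\,\mathsf{Reg}/(b\gamma T)\to0.$$
An anchor label is observed only by playing action 1 on an anchor, which costs at least $1/4$. So $N_{\rm anc}\le4\,\mathsf{Reg}$. Since $R\gamma^3T=d$, we obtain (5) once more, contradicting Lemma 4.

*The remaining regimes.* For larger $R$, the first term dominates in parts 1 and 3, and the standard Assouad argument applies. Put mass $p/(d-1)$ on each of $\mathbf e_1,\dots,\mathbf e_{d-1}$, with $\bar y(\mathbf e_i)=\pm\gamma$ for independent uniform signs and $\gamma\le1/2$. Put the remaining mass on $\mathbf e_d$, with $\bar y(\mathbf e_d)=1$. These instances are realizable, hence $(R,\rho)$-accurate.

Flipping the $i$th sign changes the law of the transcript by a KL divergence of $O(\gamma^2)$ times the expected number of labels observed at $\mathbf e_i$. By Pinsker's and Jensen's inequalities there is a constant $c_1>0$ with the following property. A learner that observes at most $c_1d/\gamma^2$ labels in expectation gets a uniformly chosen sign wrong with probability at least $1/4$.

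For part 1, take $p=\gamma^\beta/2$ and $p\gamma=8\epsilon$. Then excess risk $\epsilon$ requires $\Omega(d\,\epsilon^{-2/(\beta+1)})$ labels. For part 3, take $p=1/2$ and $\gamma=\sqrt{c_1d/T}$, which gives $\mathsf{Reg}=\Omega(\sqrt{dT})$. This completes the proof of Theorem 4.3. ∎

### C.4 The Instances Are Statistically Easy

The instances of Section C.1 are indexed by $2^{VB}\le2^d$ choices of secrets. Query $N$ core inputs and run least squares over this finite family, which contains the truth. The expected squared error on the core is $O(d/N)$. Since the margin there is at least $b\gamma/2$, the probability of a wrong sign is $O(d/(N\gamma^2))$. Anchors are always classified as $-1$.

So $O(d/\gamma^2)$ labels suffice for excess risk $\epsilon$. This is $O(d\,\epsilon^{-2/(\beta+1)})$ in part 1, for every $\beta$, and $O(d)$ in part 2. In part 3, Exp4 [ACFS02] over the at most $2^d$ candidate optimal policies has regret $O(\sqrt{dT})$. The terms involving $R$ in (1) are thus due entirely to the restriction to polynomial time.
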